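\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}

\newcommand{\opt}{\mathsf{opt}}
\newcommand{\SP}{\textnormal{\textsf{Sampled-Peeling}}}
\newcommand{\Phase}{\textnormal{\textsf{Phase}}}

\title{Exact Round Compression for Parallel Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assadi (arXiv 2017) showed that minimum vertex cover can be approximated within $O(\log n)$, with high probability, in $O(\log\log n)$ rounds of massively parallel computation (MPC) with $O(n)$ memory per machine.

In this note, we give a short proof of this theorem. We run the usual peeling process, but in each iteration a vertex counts only its neighbors in a fresh random set of vertices. Whether a sampled vertex is peeled then depends only on other sampled vertices, so one machine can follow the samples \emph{exactly} through many iterations. The analysis needs only the Chernoff bound and one double counting. It also covers memory $s$ with $n^{\Omega(1)}\le s\le n$, in $O(\log\log n+\log(n/s))$ rounds.
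\end{abstract}

\section{Introduction}

The number of rounds needed to approximate minimum vertex cover is a basic question about the MPC model~\cite{KSV10}. With $n^{1+\Omega(1)}$ memory per machine, a constant number of rounds gives a $2$-approximation~\cite{LMSV11}. For linear memory, Czumaj et al.~\cite{CLM18} introduced \emph{round compression} to approximate maximum matching. Assadi~\cite{Ass17} adapted it to vertex cover and obtained an $O(\log n)$-approximation in $O(\log\log n)$ rounds.

Later work lowered the ratio to $O(1)$~\cite{ABB19}, to $2+\varepsilon$~\cite{GGK18,GJN20}, and to $2$~\cite{BHH19}. All these algorithms give different random subgraphs to different machines, and their proofs must show that the local answers fit together. The simplest alternative we know is pointed out, for graph streams, in~\cite{ABK25}. The complement of the random greedy maximal independent set (MIS) is a $2$-approximate vertex cover in expectation~\cite{Vel24}, and this MIS can be found in $O(\log\log n)$ batches~\cite{ACG15}. In this note, we apply such batching directly to a peeling process and obtain a short, self-contained proof of Assadi's theorem.

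\begin{theorem}[\cite{Ass17}]\label{thm:main}
On a graph with $n$ vertices and $m$ edges, an $O(\log n)$-approximate minimum vertex cover can be computed, with probability $1-O(1/n^2)$, in $O(\log\log n)$ MPC rounds, using $O(n)$ memory per machine and $O(n+m)$ memory in total.
\end{theorem}

The same proof gives the extension in~\cite{Ass17} to sublinear memory (Theorem~\ref{thm:small}). A small change to the peeling rule also makes the ratio constant (Theorem~\ref{thm:const}). Our contribution is the proof; we claim no improvement on the known ratios or round bounds.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} The input is a simple graph $G=(V,E)$, and $\opt$ is the size of its smallest vertex cover. For $v\in V$ and $S\subseteq V$, we write $D(v,S)$ for the number of neighbors of $v$ in $S$, and $G[S]$ for the subgraph induced by $S$. We write $\log$ for $\log_2$, assume that $n$ exceeds a suitable constant, and set
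\[
T:=\lfloor\log n\rfloor,\qquad L:=\lceil 24\ln n\rceil .
\]

\begin{fact}[Chernoff bound]\label{fact:chernoff}
Let $X$ be a sum of independent $0/1$ random variables, and let $k\ge L$.
If $\mathbb{E}X\le k/2$, then $\Pr[X\ge k]\le e^{-k/6}\le n^{-4}$.
If $\mathbb{E}X\ge 2k$, then $\Pr[X\le k]\le e^{-k/4}\le n^{-4}$.
\end{fact}

\paragraph{MPC model.} The input is spread over $O((n+m)/s)$ machines, each holding $O(s)$ words of $\Theta(\log n)$ bits. In a round, every machine computes locally and then sends and receives $O(s)$ words. The output may be spread over the machines. Until Section~\ref{sec:small}, we take $s=n$.

For $s=n^{\Omega(1)}$, sorting and prefix sums on $O(n+m)$ items of $O(1)$ words each take $O(1)$ rounds~\cite{Goo99,GSZ11}. We use them only at the start, to arrange the input in adjacency lists and to record, with each entry $(u,v)$, the machine that holds $(v,u)$. When $s=n$, each list is kept whole on one machine, which acts for that vertex. In one round, every vertex can then send $O(1)$ words to all its neighbors.

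\section{A Parallel Algorithm for Vertex Cover}

After an overview, we define a sequential process, \SP, and bound its approximation ratio. We then show how to compute the output of this very process in few MPC rounds, which proves Theorem~\ref{thm:main}. Two extensions close the section.

\subsection{Overview of the Algorithm}

The peeling process of Parnas and Ron~\cite{PR07} goes through $t=T,\ldots,0$. In iteration $t$ it moves every vertex of remaining degree at least $2^t$ into the cover. Its analysis tolerates constant-factor errors in the degrees. It is therefore enough to count the remaining neighbors inside a random set $S_t$ that contains each vertex with probability about $L/2^t$. All vertices use the same set $S_t$, and different iterations use independent sets.

Now consider a block of iterations $a,a-1,\ldots,b$. A vertex of $S_a\cup\cdots\cup S_b$ consults only other vertices of this union during the block. A machine holding the subgraph on the union can thus find out when each sampled vertex is peeled. Once this is known, every other vertex can work out its own fate. Up to logarithmic factors, the subgraph has at most $n2^{a}\cdot 2^{-2b}$ edges, so we can afford $b\approx a/2$. Each block disposes of about half of the remaining iterations.

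\paragraph{Comparison with~\cite{Ass17,CLM18,GGK18}.} Sampling induced subgraphs comes from~\cite{CLM18}, and the base process and the halving schedule are as in~\cite{Ass17}. In these papers each machine runs its own copy of the process, and the copies may drift apart. The drift is controlled by soft or random thresholds in~\cite{CLM18,GGK18}. In~\cite{Ass17} it is controlled by a nested induction against a hypothetical process that knows an optimal cover. Here there is only one process, so this part of the proof disappears.

\paragraph{Comparison with~\cite{ACG15,Vel24}.} Resolving a sample on one machine and then informing the other vertices is how random greedy MIS is simulated in~\cite{ACG15,GGK18}, and we borrow this idea. Besides the simulation, a proof of Theorem~\ref{thm:main} through MIS needs three things: Veldt's bound on the expected size of the cover, the residual sparsity lemma for greedy MIS, and an amplification to high probability within the memory limits. The last cannot be skipped: on a star with $k\approx\log^2 n$ leaves, padded with isolated vertices, one run has ratio $k$ with probability $1/(k+1)$. In our proof, one application of the Chernoff bound (Lemma~\ref{lem:deg}) and a one-line count replace all three. The degree bound that controls the ratio also controls the memory, and it holds with high probability in a single run.

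\paragraph{Comparison with~\cite{Ona18,GU19,KKS14,KMNT20}.} Peeling with sampled degrees is not new. Onak~\cite{Ona18} and Ghaffari and Uitto~\cite{GU19} draw fresh \emph{edge} samples for each iteration and then collect neighborhoods in the sampled graph, which gives $\widetilde O(\sqrt{\log n})$ rounds with strongly sublinear memory. Lemma~\ref{lem:deg} uses fresh randomness just as they do. The streaming algorithms of~\cite{KKS14,KMNT20} test sampled neighbors recursively in order to estimate the matching size. The point of a shared \emph{vertex} sample is that all such dependencies stay inside one small induced subgraph.

\subsection{The Algorithm}

In the following, $V_t$ is the set of vertices that remain at the start of iteration $t$. The iterations count \emph{down}.

\begin{mdframed}
$\SP(G)$.
\begin{enumerate}
\item For $t=0,\ldots,T$, form $S_t$ by including each vertex of $V$ with probability $p_t:=\min\{1,L/2^t\}$. All these choices are independent.
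\item Let $V_T:=V$. For $t=T,T-1,\ldots,0$, let
\[
A_t:=S_t\cap V_t,\qquad
P_t:=\{v\in V_t: D(v,A_t)\ge p_t2^t\},\qquad
V_{t-1}:=V_t\setminus P_t .
\]
\item Return the set of peeled vertices, $P:=P_T\cup\cdots\cup P_0$.
\end{enumerate}
\end{mdframed}

\begin{theorem}\label{thm:approx}
The set $P$ is always a vertex cover of $G$. With probability $1-O(1/n^2)$, its size is at most $16(T+1)\cdot\opt$.
\end{theorem}

The first statement holds because $p_0=1$, so iteration $0$ peels every vertex that still has a neighbor. We prove the second statement next.

\subsection{Approximation Guarantee of the Algorithm}

\begin{lemma}\label{lem:deg}
With probability $1-O(1/n^2)$, for all $t\in\{0,\ldots,T\}$,
\[
\textnormal{(i)}\ \ D(v,V_t)<2^{t+2}\ \text{ for all } v\in V_t,
\qquad\qquad
\textnormal{(ii)}\ \ D(v,V_t)>2^{t-1}\ \text{ for all } v\in P_t .
\]
\end{lemma}

\begin{proof}
Say that $v\in V_t$ \emph{errs} in iteration $t$ if it is peeled although $D(v,V_t)\le 2^{t-1}$, or survives although $D(v,V_t)\ge 2^{t+1}$. If $p_t=1$, no vertex errs. Otherwise the threshold $p_t2^t$ equals $L$. Condition on $S_T,\ldots,S_{t+1}$, which determine $V_t$ and are independent of $S_t$. Then $D(v,A_t)$ is binomial with mean $L\cdot D(v,V_t)/2^t$. This mean is at most $L/2$ in the first case and at least $2L$ in the second, so $v$ errs with probability at most $n^{-4}$ by Fact~\ref{fact:chernoff}.

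By a union bound over the $n(T+1)$ pairs $(v,t)$, with probability $1-O(1/n^2)$ no vertex ever errs. This gives (ii). Part (i) is trivial for $t=T$. For $t<T$, a vertex $v\in V_t$ has survived iteration $t+1$, so $D(v,V_t)\le D(v,V_{t+1})<2^{t+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We count edges as in~\cite{PR07}, assuming (i) and (ii). Every edge of $G[V_t]$ has an endpoint in a fixed minimum vertex cover, so by (i) there are at most $2^{t+2}\cdot\opt$ such edges. By (ii),
\[
2^{t-1}|P_t|\ \le\ \sum_{v\in V_t}D(v,V_t)\ \le\ 2\cdot 2^{t+2}\cdot\opt .
\]
Hence $|P_t|\le 16\cdot\opt$ in each of the $T+1$ iterations.
\end{proof}

\subsection{MPC Implementation of \textsf{Sampled-Peeling}}\label{sec:mpc}

Each vertex first draws its $T+1$ \emph{sample bits}, which say which sets $S_t$ contain it. They occupy $O(1)$ words. Let
\[
h:=\lceil\log(nL^2/s)\rceil .
\]
As long as the next iteration $a$ satisfies $a>h$, we set $b:=\lceil(a+h)/2\rceil\le a$ and carry out iterations $a,\ldots,b$ together, as one \emph{phase}.

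\begin{mdframed}
$\Phase(a,b)$. At the start, each vertex knows whether it is in $V_a$.
\begin{enumerate}
\item Let $U:=V_a\cap(S_a\cup\cdots\cup S_b)$. The vertices of $U$ announce themselves to their neighbors. The graph $G[U]$ and the sample bits of $U$ are sent to one machine.
\item This machine computes $A_a,\ldots,A_b$ and tells each $u\in U$ which of them contain $u$. The vertex $u$ forwards these $O(1)$ words to its neighbors.
\item A vertex $v\in V_a$ joins $P$ if $D(v,A_t)\ge p_t2^t$ for some $t$ with $b\le t\le a$. Otherwise it is in $V_{b-1}$.
\end{enumerate}
\end{mdframed}

We need to check that the machine has enough information and enough memory.

\begin{lemma}\label{lem:exact}
The sets $A_a,\ldots,A_b$ lie in $U$ and can be computed from $G[U]$ and the sample bits of $U$.
\end{lemma}

\begin{proof}
For $b\le t\le a$ we have $A_t\subseteq S_t\cap V_a\subseteq U$. Suppose that $V_t\cap U$ is known, as it is for $t=a$. Intersecting it with $S_t$ gives $A_t$. All edges between $U$ and $A_t$ belong to $G[U]$, so $D(u,A_t)$ is known for every $u\in U$. This gives $P_t\cap U$ and hence $V_{t-1}\cap U$.
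\end{proof}

\begin{lemma}\label{lem:size}
With probability $1-O(1/n^2)$, in every phase $G[U]$ has at most $64s$ vertices and edges in total.
\end{lemma}

\begin{proof}
Fix a phase, condition on $S_T,\ldots,S_{a+1}$, and suppose that the resulting set $V_a$ satisfies Lemma~\ref{lem:deg}(i). The vertices of $V_a$ enter $U$ independently, each with probability at most $p_b+\cdots+p_a\le q:=2L/2^b$. The numbers $k_1:=2qn$ and $k_2:=2q\cdot2^{a+2}$ are at least $L$, because $2^b\le 2^a\le n$. By Fact~\ref{fact:chernoff}, except with probability $(n+1)n^{-4}$, we have $|U|<k_1$ and $D(v,U)<k_2$ for all $v\in V_a$. Since $2b\ge a+h$, the number of vertices and edges is then at most
\[
k_1(1+k_2/2)\ \le\ k_1k_2\ =\ 64\,nL^2\,2^{a-2b}\ \le\ 64\,nL^2\,2^{-h}\ \le\ 64s .
\]
A union bound over the at most $T$ phases and the failure event of Lemma~\ref{lem:deg} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
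By Lemmas~\ref{lem:exact} and~\ref{lem:size}, with probability $1-O(1/n^2)$ every phase fits in memory and reproduces its iterations of \SP\ exactly, in $O(1)$ rounds. A phase replaces $a-h$ by $b-1-h<(a-h)/2$, so there are $O(\log T)$ phases. At most $h+1$ iterations remain, and we run them one at a time: the vertices of $A_t$ announce themselves to their neighbors, and each vertex of $V_t$ counts. The number of rounds is
\[
O(\log T+h)=O(\log\log n+\log(n/s)),
\]
which is $O(\log\log n)$ for $s=n$. Apart from $G[U]$, we keep $O(1)$ words per vertex and per edge. Theorem~\ref{thm:approx} gives the approximation ratio.
\end{proof}

\subsection{Extension to Smaller Memory}\label{sec:small}

Let $n^{\delta}\le s\le n$ for a constant $\delta>0$. We used $s=n$ only to keep each adjacency list on one machine. Now cut each list of length $d>s$ into $\lceil d/s\rceil$ pieces of length at most $s$, and give each piece a machine of its own. This takes $O(m/s)$ machines in all. Arrange the machines of one vertex $v$ in a tree of fan-out $\lceil\sqrt s\,\rceil$ and depth $O(1/\delta)$, whose root acts for $v$.

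A message from $v$ to all its neighbors is first copied down the tree. The at most $T+1$ counts $D(v,A_t)$ needed in a phase are added up along the tree, with each machine receiving $O(\sqrt s\log n)=O(s)$ words. The edges of $G[U]$ are sent by the machines that store them. Every step of Section~\ref{sec:mpc} thus still takes $O(1)$ rounds, and we obtain the general form of Assadi's result.

\begin{theorem}[\cite{Ass17}]\label{thm:small}
Fix $\delta>0$ and let $n^\delta\le s\le n$. An $O(\log n)$-approximate minimum vertex cover can be computed, with probability $1-O(1/n^2)$, in $O(\log\log n+\log(n/s))$ MPC rounds, using $O(s)$ memory per machine and $O(n+m)$ memory in total.
\end{theorem}

\subsection{Extension to a Constant Ratio}

This part is not needed above. It shows that the method does not depend on the slack in the ratio $O(\log n)$. As in the standard primal--dual algorithm (see~\cite{GGK18}), we let each vertex accumulate its counts.

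Replace $L$ by $K:=2(T+1)L$ in the definitions of $p_t$ and $h$. For $v\in V_t$, let
\[
y_t(v):=\frac{D(v,V_t)}{2^t},\qquad z_t(v):=\frac{D(v,A_t)}{p_t2^t},
\]
and let both be $0$ for $v\notin V_t$. Peel $v\in V_t$ in iteration $t$ if $z_T(v)+\cdots+z_t(v)\ge1$.

\begin{theorem}\label{thm:const}
With this rule, Theorems~\ref{thm:main} and~\ref{thm:small} hold with approximation ratio $56$.
\end{theorem}

\begin{proof}
A vertex with $z_t(v)\ge1$ is still peeled. So $P$ is a vertex cover, and the proofs of Lemmas~\ref{lem:deg}(i) and~\ref{lem:size} apply with $K$ in place of $L$. The running sum of a vertex is a multiple of $1/(K2^T)$ and fits in $O(1)$ words. We send it along with the sample bits and use the new rule in Steps 2 and 3 of \Phase. The simulation remains exact by the proof of Lemma~\ref{lem:exact}, and $h$ is still $O(\log\log n+\log(n/s))$.

For the ratio, we claim that with probability $1-O(1/n^2)$, for all $v$ and $t$,
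\[
y_t(v)/2-L/K\ \le\ z_t(v)\ \le\ 2y_t(v)+L/K .
\]
If $p_t=1$, then $z_t(v)=y_t(v)$. Otherwise, given the earlier samples, $Kz_t(v)$ is binomial with mean $\mu=Ky_t(v)$. Fact~\ref{fact:chernoff} with $k=2\mu+L$ gives the upper bound. The lower bound is trivial if $\mu<2L$, and otherwise follows with $k=\mu/2$. A union bound proves the claim.

The error terms $L/K$ add up to $1/2$ over all iterations. Let $Y(v):=\sum_t y_t(v)$. A peeled vertex has $1\le 2Y(v)+1/2$, so $Y(v)\ge1/4$. For any vertex $v$, the last iteration in which it takes part contributes at most $4$ to $Y(v)$, by Lemma~\ref{lem:deg}(i). Its earlier $z$-values sum to less than $1$, so the earlier iterations contribute at most $2(1+1/2)=3$. Thus $Y(v)\le7$. A minimum vertex cover $C$ meets every edge of every $G[V_t]$, and therefore
\[
|P|/4\ \le\ \sum_{v\in V}Y(v)\ \le\ 2\sum_{v\in C}Y(v)\ \le\ 14\cdot\opt .\qedhere
\]
\end{proof}

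\end{document}
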